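# The Number of Measurements Needed for the Generalized Restricted Isometry Property When p > 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized Restricted Isometry Property (RIP) requires the $l_p$ norm of $M$ linear measurements to approximate the $l_\alpha$ norm of every $k$-sparse signal in $\mathbb R^N$. For $p\le1$ and $p<\alpha<2$, random projections achieve this up to a constant distortion with $O(k\log(eN/k))$ measurements. We show that no matrix can match this bound in general once $p>1$, and we determine the correct order. For $1<p\le\alpha<2$, any fixed accuracy, and all $2\le k\le N$, the least possible $M$ is

$$
k\,\min\{k,N/k\}^{p-1}\,\frac{\log 2N}{\log 2k},
$$

up to factors depending only on $\alpha$, $p$ and the accuracy. For $p=\alpha>2$ the answer is the minimum of this expression and $N$. When $p<\alpha$, an $\alpha$-stable matrix with its largest entries erased is optimal. When $p=\alpha$, the result closes the gaps between the known upper and lower bounds.

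**Index Terms—** Restricted Isometry Property, $\alpha$-Stable Random Variables, Lower Bounds, Compressed Sensing

## 1. INTRODUCTION

Projections with $\alpha$-stable entries are a standard tool for estimating $l_\alpha$ distances [2]. Otero and Arce [1] proposed to express their action on sparse signals through the inequality

$$
(1-\delta)\|x\|_\alpha^p\le\|\Omega x\|_p^p\le(1+\delta)\|x\|_\alpha^p\qquad\text{for all $k$-sparse }x\in\mathbb R^N, \tag{1}
$$

where $\Omega$ has $M$ rows. This extends the Gaussian case $\alpha=2$ studied in [3]. They consider $p<\alpha/2$, where the estimator $\|\Omega x\|_p^p$ has finite variance, although its mean is finite for every $p<\alpha$. Both limits come from one particular random matrix. We ask what the limit is for the property itself. If the matrix may be chosen freely, how large can $p$ be with $O(k\log(eN/k))$ rows, and what is the cost of going further?

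Several parts of the picture are known. For $\alpha=2$, Gaussian matrices need only $O(k\log(eN/k))$ rows for every $p\le2$. For $p<\alpha<2$ and $k=N$, the embeddings of Johnson and Schechtman [4] and of Bourgain, Lindenstrauss and Milman [5] use $O(N)$ rows, with no change of behavior at $p=1$. For sparse signals, Friedland and Guédon [6] obtain constant distortion with $O(k\log(eN/k))$ rows when $p<\alpha<2$, under the restriction $p\le1$. We know of no earlier determination of the number of rows for $1<p<\alpha<2$.

The closest work concerns the diagonal $p=\alpha$. Expanders handle $p=1$ [7]. Allen-Zhu, Gelashvili and Razenshteyn [8] give matrices with $O(k^p\log N)$ rows for $1<p<2$ and $O(k^p\log^{p-1}N)$ rows for $p>2$. They also prove a lower bound of order $k^p$ when $N$ exceeds a suitable power of $k$. Guruswami, Manohar and Mosheiff treat $k$ proportional to $N$ for $p<2$ [9], and show that such matrices must have essentially sparse rows [10]. These results leave open both the logarithmic factor and the order of $M$ for intermediate sparsity.

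We give matching bounds for all $2\le k\le N$, on the diagonal $p=\alpha\ne2$ with $p>1$, and throughout the region $1<p<\alpha<2$. The order does not depend on $\alpha$ in this region. For example, when $p<2$ it is $k^{2-p}N^{p-1}$ for $N\le k^2$. It then stays at $k^p$, with no logarithm, while $N$ grows from $k^2$ to any fixed larger power of $k$.

## 2. TRUNCATED $\alpha$-STABLE PROJECTIONS

Let $p<\alpha<2$, and let $Z$ have characteristic function $e^{-|u|^\alpha}$. Then $P(|Z|>u)\le C_0u^{-\alpha}$ for all $u>0$, this order is exact as $u\to\infty$, and $\mu=E|Z|^p$ is finite. If the entries of $\Phi$ are independent copies of $Z$, each coordinate of $\Phi x$ is distributed as $\|x\|_\alpha Z$. This suggests taking $\Omega=(\mu M)^{-1/p}\Phi$.

That choice fails. The largest entry of $\Phi$ has order $(MN)^{1/\alpha}$, so testing (1) on the corresponding basis vector forces $M$ to be at least of order $N^{p/(\alpha-p)}$. In particular, the theorem of [1] does not hold as stated for $\alpha<2$, as one sees by fixing $k$ and letting $N\to\infty$. Its proof applies a Gaussian approximation in the far tail. We do not use that theorem.

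For an integer $K\geq1$, let $\Phi_K$ be obtained from $\Phi$ by replacing with zero every entry of modulus greater than $(Kk)^{1/\alpha}$. Bounded substitutes for stable variables already appear in [4]. Our task is to find the exact order of the number of rows that they require.

Throughout, $p>1$ and

$$
t=\min\{k,N/k\},\qquad L=\frac{\log2N}{\log2k},\qquad \ell=\log\frac{eN}{k},\qquad Q=k\,t^{p-1}L .
$$

Considering the cases $N\le k^2$ and $N>k^2$ separately gives

$$
\ell\le CL\log(et),\qquad k\ell\le CQ,\qquad Q\ge k,\qquad Q\le2N\ \text{ if }p\le2. \tag{2}
$$

The letters $c,C$ denote positive constants independent of $M,N,k$. A prime on an exponent denotes its conjugate. We write $z_1^*\ge z_2^*\ge\cdots$ for the ordered moduli of the coordinates of $z$, and "largest" always refers to modulus.

## 3. THE OPTIMAL NUMBER OF ROWS

**Theorem 1.** *Suppose that $1<p\le\alpha<2$ or that $p=\alpha>2$. Let $2\le k\le N$.*

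*(a) If an $M\times N$ matrix $A$ satisfies*

$$
\|x\|_\alpha\le\|Ax\|_p\le D\|x\|_\alpha\qquad\text{for all $k$-sparse }x, \tag{3}
$$

*then $M\ge c(\alpha,p,D)\min\{N,Q\}$.*

*(b) For every $0<\delta<1$, some matrix with at most $C(\alpha,p,\delta)\min\{N,Q\}$ rows satisfies (1). It can be taken to be a multiple of $\Phi_K$ if $p<\alpha$, and a multiple of a $0/1$ matrix if $p=\alpha$.*

The proof consists of six lemmas. The first shows that (3) forces substantial mass onto $O(N/k)$ entries of each row. The next two construct sparse signals aligned with those entries, which yields the factors $kt^{p-1}$ and $L$. The fourth bounds the ordered measurements of a truncated matrix, and the fifth deduces (1) from that bound. The sixth handles $p=\alpha$.

Random sparse test vectors were used for $p=\alpha$ in [8, 10]. The pigeonhole argument in Lemma 3 is related to one of Nelson and Nguyen [11]. The separation of the leading term of each row in Lemma 6 comes from [7].

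In Lemmas 1–3, $A$ satisfies (3) with exponents as in Theorem 1, its rows are $a_i$, and constants may depend on $\alpha,p,D$. We assume $k\ge k_0$ for a sufficiently large constant $k_0$. Two elementary bounds hold for every $k\geq2$:

$$
M\ge k,\qquad N\le(1+2D)^M. \tag{4}
$$

The first follows from injectivity on a $k$-dimensional subspace. The second is the volume bound for the columns, which are $1$-separated points in an $l_p$ ball of radius $D$.

**Lemma 1.** *There is a constant $C_1\ge1$ with the following property. Let $r=\lceil C_1N/k\rceil$, and let $b_i$ retain the $r$ largest entries of $a_i$. Then*

$$
\sum_i\|b_i\|_p^p\ge\tfrac12Nk^{p/\alpha-1}.
$$

**Proof:** Take $k_0\ge2C_1$, so that $r\le N$, and write $v_i=a_i-b_i$. Let $x_s$ have independent random signs on a uniformly random set $S$ of size $s$, and zeros elsewhere.

Suppose first that $\alpha<2$. Put $s=\lceil k/C_1\rceil$, so $sr\ge N$. Let $\beta_i$ be the $r$th largest modulus in $a_i$, and let $Y_i=\sum_{j\in S}\min\{a_{ij}^2,\beta_i^2\}$. Then

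$$
EY_i=\frac sN\big(r\beta_i^2+\|v_i\|_2^2\big)\ge\beta_i^2,\qquad EY_i^2\le\beta_i^2EY_i+(EY_i)^2\le2(EY_i)^2 .
$$

The Khintchine and Paley–Zygmund inequalities give $E|\langle a_i,x_s\rangle|^p\ge cEY_i^{p/2}\ge c(EY_i)^{p/2}$. Summing and using (3),

$$
\sum_i\Big(\frac sN\|v_i\|_2^2\Big)^{p/2}\le Cs^{p/\alpha}, \tag{5}
$$

where $C$ is independent of $C_1$. Now use $x_k$. By Jensen's inequality and the subadditivity of $u^{p/2}$,

$$
k^{p/\alpha}\le E\|Ax_k\|_p^p\le\frac kN\sum_i\|b_i\|_p^p+\sum_i\Big(\frac kN\|v_i\|_2^2\Big)^{p/2}.
$$

By (5), the last sum is at most $C(s/k)^{p/\alpha-p/2}k^{p/\alpha}$. Since $\alpha<2$ and $s/k\le2/C_1$, this is at most $k^{p/\alpha}/2$ when $C_1$ is large.

Suppose next that $p=\alpha>2$. Jensen's inequality gives

$$
\sum_i\Big(\frac kN\|a_i\|_2^2\Big)^{p/2}\le E\|Ax_k\|_p^p\le D^pk.
$$

Since $\|v_i\|_\infty^2\le\|a_i\|_2^2/r$, we obtain

$$
\sum_i\|v_i\|_p^p\le r^{1-p/2}\sum_i\|a_i\|_2^p\le C_1^{1-p/2}D^pN\le N/2
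$$

for large $C_1$. Every column has norm at least one, so $\sum_i\|a_i\|_p^p\ge N$, and the claim follows. ∎

**Lemma 2.** *One has $M\ge c\min\{N,kt^{p-1}\}$.*

**Proof:** Suppose that $\alpha<2$. Set $n=\min\{r,k\}\ge t$ and $m=\lfloor k/n\rfloor\ge k/(2n)$. Let $\rho_i$ be the $l_{\alpha'}$ norm of the $n$ largest entries of $a_i$. Choose $y_i$ supported on those entries with $\|y_i\|_\alpha=1$ and $\langle a_i,y_i\rangle=\rho_i$.

For a set $J$ of at most $m$ rows, let $x=\sum_{i\in J}\xi_iy_i$, where the $\xi_i$ are independent random signs. This vector is $k$-sparse. Conditioning on $\xi_i$ shows that $E|\langle a_i,x\rangle|^p\ge\rho_i^p$ for $i\in J$. Also,

$$
E\|x\|_\alpha^\alpha\le\sum_j\Big(\sum_{i\in J}y_{ij}^2\Big)^{\alpha/2}\le m.
$$

As $p\le\alpha$, (3) implies $\sum_{i\in J}\rho_i^p\le D^pm^{p/\alpha}$. Partition the $M\ge m$ rows into at most $2M/m$ such sets. This gives

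$$
\sum_i\rho_i^p\le CM(k/n)^{p/\alpha-1}.
$$

Since $n\le r$ and $p<\alpha'$, comparison of power means yields $\|b_i\|_p^p\le r\,n^{-p/\alpha'}\rho_i^p$. By Lemma 1,

$$
\tfrac12Nk^{p/\alpha-1}\le CM\,\frac Nk\,n^{p/\alpha-p}\,(k/n)^{p/\alpha-1}.
$$

Thus $M\ge ckn^{p-1}\ge ckt^{p-1}$.

Suppose that $p=\alpha>2$. By (3) and duality, the $k$ largest entries of any row have $l_{p'}$ norm at most $D$. Their $l_p$ norm is therefore at most $D$, and every other entry is at most $Dk^{-1/p'}$ in modulus. Hence $\|b_i\|_p^p\le D^p(1+rk^{1-p})$. Lemma 1 gives $N\le CM(1+Nk^{-p})$, so $M\ge c\min\{N,k^p\}$. Finally, $k^p\ge kt^{p-1}$. ∎

**Lemma 3.** *If $L\ge8p$, then $M\ge ck^pL$.*

**Proof:** We may assume $M\le k^pL$. Put $m=\lfloor L/(4p)\rfloor\ge L/(8p)$. By (4), $m\le M$ when $k_0$ is large. For each set of $m$ rows, take a $1/2$-net, with at most $5^m$ points, of the $l_{p'}$ unit sphere on that set. The union $\mathcal N$ of these nets satisfies

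$$
|\mathcal N|\le(5eM/m)^m\le(40ep\,k^p)^m\le k^{2pm}\le\sqrt{2N}.
$$

Since $L\ge8$, it follows that $k|\mathcal N|\le N/2$.

Call a column *heavy* if its $m$ largest entries have $l_p$ norm greater than $\eta=2Dk^{1/\alpha-1}$. A heavy column has inner product greater than $\eta/2$ with some point of $\mathcal N$. If $k$ columns shared such a point, their sum would have $l_p$ norm greater than $Dk^{1/\alpha}$, contrary to (3). So at most $N/2$ columns are heavy.

Delete them, leaving $N_1\ge N/2\ge k$ columns. In each remaining column, the $p$th powers of the $m$ largest moduli sum to at most $\eta^p$, and every other $p$th power is at most $\eta^p/m$. Lemma 1, applied to the remaining matrix, gives

$$
\tfrac12N_1k^{p/\alpha-1}\le N_1\eta^p+M\,\frac{2C_1N_1}{k}\,\frac{\eta^p}{m}.
$$

Because $p>1$, we have $\eta^p\le\frac14k^{p/\alpha-1}$ for large $k_0$. Rearranging gives $M\ge cmk^p$. ∎

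We now turn to the constructions.

**Lemma 4.** *Let $1<p<\alpha<2$ and $M\ge Q$. Let $A$ be an $M\times N$ matrix with i.i.d. symmetric entries such that $|a_{ij}|\le(k/2)^{1/\alpha}$ and $P(|a_{ij}|>u)\le C_0u^{-\alpha}$ for all $u>0$. There are deterministic numbers $g_h\ge0$ with $\sum_hg_h^p\le CQ$ such that, with probability at least $1-1/(2M)$,*

$$
(Ax)_h^*\le C\Big(\frac Mh\Big)^{1/\alpha}\log^2\frac{eM}{h}+g_h\qquad(1\le h\le M) \tag{6}
$$

*for all $k$-sparse $x$ with $\|x\|_\alpha\le1$. Here $C$ depends only on $\alpha,p,C_0$.*

**Proof:** The indices $s$ and $\sigma$ range over the powers of two in $[1,k]$. Write $A=\sum_\sigma\sigma^{1/\alpha}A_\sigma$, where $\sigma^{1/\alpha}A_\sigma$ retains the entries with modulus in $((\sigma/2)^{1/\alpha},\sigma^{1/\alpha}]$. For $\sigma=1$, use $[0,1]$ instead. The entries of $A_\sigma$ are i.i.d., symmetric, bounded by one, and nonzero with probability at most $C/\sigma$.

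Let $\Theta(h,s,\sigma)$ be the maximum of $h^{-1}w^{\mathsf T}A_\sigma y$ over $h$-sparse $w$ and $s$-sparse $y$ with entries in $\{0,\pm1\}$. Put

$$
R=eM/h,\qquad \nu=\sigma/s,\qquad \phi=\log(ek/s)\log(ek/\sigma).
$$

Appendix B shows that, except with probability $1/(4M)$, all $h,s,\sigma$ satisfy

$$
\Theta(h,s,\sigma)\le C\Big(\sqrt{R/\nu}+\log R+\phi\,\gamma_h(s,\sigma)\Big),\qquad
\gamma_h(s,\sigma)=\min\Big\{\frac{tk}\sigma,\frac{s\ell}{h\log R}\Big\}. \tag{7}
$$

We work on the intersection of this event with the event of Theorem 2 in Appendix A. The intersection has probability at least $1-1/(2M)$.

Let $x^{(s)}$ retain the coordinates of $x$ whose ranks, in order of decreasing modulus, lie in $[s,2s)$. It is $s$-sparse, with entries bounded by $s^{-1/\alpha}$. Fix $h$, and set $n=\lfloor c_1k/(R\log R)\rfloor$ for a small constant $c_1$. Let $s_h$ be the largest power of two not exceeding $n+1$. Split $x=x'+x''$, where $x'=\sum_{s<s_h}x^{(s)}$. Then $x'$ is $n$-sparse and $k/s_h\le CR\log R$.

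*The large coordinates.* For any fixed $y$ with $\|y\|_\alpha\le1$,

$$
P(|\langle a_i,y\rangle|>u)\le Cu^{-\alpha}.
$$

Indeed, some term $|a_{ij}y_j|$ exceeds $u$ with probability at most $C_0u^{-\alpha}$, and the sum of the terms truncated at $u$ is centered with variance at most $Cu^{2-\alpha}$. If $n\ge1$, then (2) shows that the quantity $G_n$ of Theorem 2 satisfies

$$
G_n\le CM\frac nk\log\frac{ek}n\le\frac h{64},
$$

provided $c_1$ is small. By (11), at most $CMu^{-\alpha}+h/8$ coordinates of $Ax'$ exceed $u$ in modulus. Thus fewer than $h/2$ exceed $CR^{1/\alpha}$. This is also true when $n=0$, since then $x'=0$.

*The remaining coordinates.* By convexity and the triangle inequality, the average of the $h$ largest moduli in $Ax''$ is at most

$$
\Gamma_h=\sum_{s\ge s_h}\sum_\sigma\nu^{1/\alpha}\Theta(h,s,\sigma).
$$

Fewer than $h/2$ of these moduli exceed $2\Gamma_h$. Consequently $(Ax)_h^*\le CR^{1/\alpha}+2\Gamma_h$. Summing geometric series, the first two terms of (7) contribute to $\Gamma_h$ at most

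$$
C(k/s_h)^{1/\alpha-1/2}R^{1/2}+C(k/s_h)^{1/\alpha}\log R\le CR^{1/\alpha}\log^2R .
$$

This proves (6) with $g_h=C\sum_{s,\sigma}\nu^{1/\alpha}\phi\,\gamma_h(s,\sigma)$.

*The norm of $g$.* Fix $s,\sigma$, and put $U=tk/\sigma$ and $h_0=sL/U$. Since $M\ge Q$, we have $M/h_0\ge t^p$. Hence (2) gives, for $h_0\le h\le M$,

$$
\ell\le CL\log\frac{eM}{h_0}\le CL\,\log\frac{eM}h\,\log\frac{eh}{h_0}.
$$

It follows that $\gamma_h\le CUf(h/h_0)$ for every $h$, where $f(u)=1$ for $u\le1$ and $f(u)=\log(eu)/u$ for $u>1$. The function $f$ is nonincreasing, and $f^p$ is integrable because $p>1$. Therefore

$$
\nu^{p/\alpha}\sum_h\gamma_h^p\le C\nu^{p/\alpha}h_0U^p=CQ\Big(\frac sk\Big)^{1-p/\alpha}\Big(\frac\sigma k\Big)^{1-p+p/\alpha}.
$$

Both exponents are positive, since $p<\alpha<2$. Minkowski's inequality now bounds $\|g\|_p$ by $Q^{1/p}$ times a convergent double series, even with the logarithmic factor $\phi$. ∎

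**Lemma 5.** *Let $1<p<\alpha<2$ and $0<\delta<1$. There are $K$ and $C$, depending only on $\alpha,p,\delta$, such that for $M\ge CQ$ the matrix $(\mu M)^{-1/p}\Phi_K$ satisfies (1) with probability at least $1-1/M$.*

**Proof:** Append independent columns with the same law until there are $2KN$ columns. Apply Lemma 4 and Theorem 2 with $(2KN,2Kk)$ in place of $(N,k)$. This substitution leaves $\ell$ unchanged and multiplies $Q$ by at most $(2K)^p$.

Let $x$ be $k$-sparse with $\|x\|_\alpha=1$, and put $z=\Phi_Kx$. For fixed $x$, each $z_i$ agrees with a copy of $Z$ except with probability $C_0/K$. By (12), simultaneously for all such $x$ and all $u\geq 0$,

$$
\Big|\frac1M\#\{i:|z_i|>u\}-P(|Z|>u)\Big|\le\eta:=\frac{C_0}K+4\sqrt{G_{2Kk}/M}.
$$

For fixed $K$, the last term tends to zero as $M/Q\to\infty$, uniformly in $N,k$, by (2).

Given $0<\varepsilon<1$, choose $T\ge1$ such that $P(|Z|>T)\le\varepsilon/2$ and $E\min\{|Z|,T\}^p\ge\mu-\varepsilon$. Choose $K$, and then $M/Q$, so large that $\eta T^p\le\varepsilon/2$. Integrating the preceding estimate gives

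$$
\Big|\frac1M\sum_i\min\{|z_i|,T\}^p-\mu\Big|\le2\varepsilon .
$$

At most $\varepsilon M$ of the $|z_i|$ exceed $T$. By (6), their contribution to $M^{-1}\|z\|_p^p$ is at most

$$
\frac1M\sum_{h\le\varepsilon M}(z_h^*)^p\le C\int_0^\varepsilon u^{-p/\alpha}\log^{2p}\frac eu\,du+\frac{CK^pQ}M .
$$

The constant $C$ here is independent of $K$, and the integral tends to zero with $\varepsilon$. Taking $\varepsilon$ small and then $M/Q$ large proves (1). ∎

**Lemma 6.** *Let $p=\alpha>1$ and $0<\delta<1$. A multiple of some $0/1$ matrix with at most $C(p,\delta)Q$ rows satisfies (1).*

**Proof:** Fix a small $\varepsilon>0$. The constants in this proof depend only on $p$. Take $M=\lceil\varepsilon^{-3}Q\rceil$, $q=\varepsilon/k$ and $d=qM$, so that $d\ge\varepsilon^{-2}t^{p-1}L$. Start with an $M\times2N$ matrix of independent Bernoulli$(q)$ entries. Define

$$
U=\lceil t\rceil+1,\qquad \omega_j=\min\{j^2,U\}^{p-1},\qquad W(n)=\sum_{j=2}^{\min\{n,U\}}\omega_j .
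$$

Let $n_i(S)$ be the number of ones of row $i$ in the column set $S$.

*Collisions.* We claim that, with probability at least $0.9$,

$$
\sum_iW(n_i(S))\le C\varepsilon d|S|\qquad\text{whenever }|S|\le k. \tag{8}
$$

Fix $S$ with $|S|=s\geq1$, and set $\lambda=c\,U^{1-p}\log(Uk/s)$. For $j\ge2$, put $\theta=\min\{j^2/U,1\}$. Then

$$
\theta^{p-1}\log U\le2\log j+\theta^{p-1}\log(1/\theta)\le C\log j.
$$

For small $c$ we thus have $\lambda\omega_j\le\frac12\log(jk/s)$, and so $e^{\lambda W(n)}\le\sqrt{n!}\,(k/s)^{(n-1)/2}$ for $n\geq1$. Also $W(n)\le n^{2p-1}$ and $P(n_i(S)=n)\le(qs)^n/n!$. Using $e^u-1\le ue^u$ and $qs\sqrt{k/s}\le\varepsilon$, we obtain

$$
Ee^{\lambda W(n_i(S))}-1\le\lambda qs\sum_{n\ge2}\frac{\varepsilon^{n-1}n^{2p-1}}{\sqrt{n!}}\le C\lambda qs\varepsilon .
$$

The rows are independent. Markov's inequality and a union bound over $S$ show that, except with probability $\sum_{s\ge1}e^{-3s}<0.1$,

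$$
\sum_iW(n_i(S))\le C\varepsilon ds+\frac{4s\log(2eN/s)}\lambda .
$$

By (2), the last term is at most

$$
CsU^{p-1}\frac{\ell+\log(k/s)}{\log U+\log(k/s)}\le Cst^{p-1}L\le C\varepsilon ds.
$$

This proves (8).

*Degrees.* If $N\le k^2$, replace with zero every row having more than $U$ ones. Given that a specified entry equals one, its row is erased with probability at most $2Nq/U\le2\varepsilon$. If $N>k^2$, make no change. In either case (8) still holds, and now $n_i(S)\le U$ whenever $|S|\le k$.

The resulting column sums $d_j$ satisfy $E|d_j-d|\le\sqrt d+2\varepsilon d\le3\varepsilon d$. With probability at least $1/2$, therefore, at least $N$ columns have $|d_j-d|\le12\varepsilon d$. Fix an outcome where this and (8) both hold, and let $B$ consist of $N$ such columns.

*Norms.* Order the support of a $k$-sparse $x$ by decreasing modulus, and let $S_s$ contain its first $s$ indices. List the nonzero terms of $(Bx)_i$ in that order as $y_{i1},y_{i2},\ldots$. Put $u_i=y_{i1}$, or zero if there are no terms, and put $v_i=\sum_{j\ge2}y_{ij}$. Summation by parts and (8) give

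$$
\sum_i\sum_{j\ge2}\omega_j|y_{ij}|^p=\sum_s\big((x_s^*)^p-(x_{s+1}^*)^p\big)\sum_iW(n_i(S_s))\le C\varepsilon d\|x\|_p^p, \tag{9}
$$

where $s$ runs up to the size of the support and $x^*_s=0$ beyond it. Since $\sum_{j=2}^U\omega_j^{-1/(p-1)}\le2$, Hölder's inequality and (9) yield $\|v\|_p^p\le C\varepsilon d\|x\|_p^p$. Since $\omega_j\ge1$, (9) also yields

$$
\|u\|_p^p=\sum_jd_j|x_j|^p-\sum_i\sum_{j\ge2}|y_{ij}|^p=(1+O(\varepsilon))\,d\|x\|_p^p .
$$

Thus $\|d^{-1/p}Bx\|_p=(1+O(\varepsilon^{1/p}))\|x\|_p$, which gives (1) for small $\varepsilon$. ∎

**Proof of Theorem 1.** If $k<k_0$, then $Q\le C\log N$, and (a) follows from (4). If $k\ge k_0$, use Lemma 2 when $L<8p$ and Lemma 3 when $L\ge8p$, noting that $Q\le k^pL$.

For (b) with $p<\alpha$, use Lemma 5 and the bound $Q\le2N$ from (2). For $p=\alpha$, use the identity matrix if $N\le Q$, and Lemma 6 otherwise. ∎

## 4. CONCLUSIONS

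Fix $1<\alpha<2$ and $0<p\le\alpha$. Theorem 1 and [6] together show that constant distortion is achievable with $O(k\log(eN/k))$ rows for all $k,N$ if and only if $p\le1$. The limit of the generalized RIP is therefore $p=1$, whatever the value of $\alpha$ in this range. For $1<p<\alpha$, truncated stable projections are optimal among all matrices, up to a constant factor.

The lower bound concerns the RIP, and sparse recovery can succeed with fewer rows than an RIP requires [12]. Our constants are not claimed to be uniform as $p\to1$, $\alpha\to2$ or $p\uparrow\alpha$. We have not optimized their dependence on $\delta$, and the constructions are probabilistic.

## 5. APPENDIX A

We use the relative deviation inequality of Vapnik and Chervonenkis in the form given in [13, Theorem 5.1]. Let $X_1,\ldots,X_M$ be i.i.d. with law $P$, and let $\mathcal H$ be a class of sets that cuts out at most $\Pi$ subsets of any $2M$ points. Write $m(H)=\#\{i:X_i\in H\}$. With probability at least $1-\tau$, every $H\in\mathcal H$ satisfies

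$$
m(H)-MP(H)\le2\sqrt{m(H)\log(4\Pi/\tau)}. \tag{10}
$$

**Theorem 2.** *Let $X_1,\ldots,X_M$ be i.i.d. in $\mathbb R^N$, and let $k\le\min\{M,N\}$. For a suitable absolute constant $C$, put $G_n=Cn\big(\log(eN/n)+\log(eM/n)\big)$. With probability at least $1-1/(4M)$, for every $1\le n\le k$ and every open or closed half-space $H$ with an $n$-sparse normal vector,*

$$
m(H)\le2MP(H)+4G_n, \tag{11}
$$

$$
|m(H)/M-P(H)|\le2\sqrt{G_n/M}. \tag{12}
$$

**Proof:** Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. Sauer's lemma gives $\Pi\le\binom Nn(2eM/(n+1))^{n+1}$. Apply (10) with $\tau=(eM)^{-3}$ for each $n\le k$, noting that $\log(4\Pi/\tau)\le G_n$. The inequality $2\sqrt{mG_n}\le m/2+2G_n$ gives (11). Using $m(H)\le M$ in (10), for both $H$ and its complement, gives (12). ∎

## 6. APPENDIX B

We prove (7), with the notation of Lemma 4. Put $H_1=h\log R$ and $H_2=s\log(eN/s)$. Then $H_1\ge\log(eM)$ and $H_2\ge\log(eN)$. Moreover,

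$$
H_2\le s\ell\log(ek/s),\qquad H_2\le k\ell\le CM.
$$

There are at most $e^{2(H_1+H_2)}$ pairs $(w,y)$ in the definition of $\Theta$. For each pair and each $\lambda>0$, independence and symmetry give

$$
E\exp(\lambda w^{\mathsf T}A_\sigma y)\le\exp\big(Ch\nu^{-1}(\cosh\lambda-1)\big).
$$

Thus, for any deterministic $\lambda>0$, except with probability $e^{-3(H_1+H_2)}$,

$$
\Theta\le\frac{C(\cosh\lambda-1)}{\nu\lambda}+\frac{5(\log R+H_2/h)}\lambda .
$$

If $\nu\ge R^{-1/3}$, take $\lambda=\frac13\log R$. Since $R^{1/3}/\nu\le\sqrt{R/\nu}$, we obtain

$$
\Theta\le C\Big(\sqrt{R/\nu}+1+\frac{H_2}{h\log R}\Big).
$$

If $\nu<R^{-1/3}$, take $\lambda=\min\{1,\sqrt{\nu R}\}$. Since $\log R+H_2/h\le CR$, we obtain

$$
\Theta\le C\big(\sqrt{R/\nu}+\log R+H_2/h\big),
$$

and in this case $\log R\le3\log(1/\nu)\le3\log(k/\sigma)$. Both cases therefore give

$$
\Theta\le C\Big(\sqrt{R/\nu}+\log R+\phi\,\frac{s\ell}{h\log R}\Big). \tag{13}
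$$

For a second estimate, let $V$ count the nonzero entries of $A_\sigma$ in a fixed set of $h$ rows. Then $Ee^V\le e^{ChN/\sigma}$, and there are at most $e^{H_1}$ such sets. Except with probability $e^{-3H_1}$, all of them have $V\le ChN/\sigma+4H_1$. Since also $\Theta\le s\le k$, this gives

$$
\Theta\le C\big(\min\{k,N/\sigma\}+\log R\big)\le C\big(tk/\sigma+\log R\big). \tag{14}
$$

Together, (13) and (14) imply (7). There are at most $Mk^2$ triples $(h,s,\sigma)$ and at most $Mk$ pairs $(h,\sigma)$. As $k\le\min\{M,N\}$, the total failure probability is at most

$$
Mk^2(e^2MN)^{-3}+Mk(eM)^{-3}\le\frac1{4M}. \qquad ∎
$$
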